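# ON THE CUT-OFF POINTS FOR GROUP TESTING IN TWO STAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner has to find the essential objects among $n$ objects by asking whether chosen sets contain an essential object. The cut-off point is the density of essential objects above which nothing beats individual testing. For the worst case with $k$ essential objects it is conjectured to be $1/3$, which Fischer, Klasner, and Wegener proved for queries of size at most 2. We determine the cut-off point for queries of arbitrary size that are asked in two stages. It equals $1/4$, up to an additive constant in $k$: fewer than $n-1$ queries suffice if $k\le n/4-1$, and $n-1$ queries are necessary if $n/4+O(1)\le k<n$. On an interval of densities below $1/4$ the optimal number of queries is $n/2+2k+O(1)$, so Dorfman's procedure is minimax there up to an additive constant. It is asymptotically minimax at every density if the first stage works on batches of size $o(n)$. We also determine the statistical cut-off point for two stages, which is $1-3^{-1/3}$. A third stage moves both cut-off points.

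**Keywords:** Group testing, Cut-off point, Two-stage strategies, Dorfman's procedure, Adversary strategies.

## 1. INTRODUCTION

Group testing began with a procedure in two stages. Dorfman (1943) proposed to divide the blood samples of a population into groups, to test each group, and then to test the members of the positive groups one by one. Many other designs have been suggested since. They use overlapping groups and draw conclusions from combinations of answers. The restriction to two stages remains important, since each stage costs the time of a laboratory run.

We use the language of query learning. Each of $n$ objects is essential or non-essential. A query is a set of objects. It is positive if it contains an essential object, and negative otherwise. The learner has to classify all objects without error. The queries of one stage are asked simultaneously and may depend on the answers of earlier stages. The first question about any such model is when grouping helps at all.

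In the statistical setting the objects are essential independently with probability $p$, and the expected number of queries is counted. Ungar (1960) proved that, with any number of stages, individual testing is optimal iff $p\ge(3-\sqrt5)/2\approx0.382$. Dorfman's procedure beats individual testing iff $p<1-3^{-1/3}\approx0.307$, see Samuels (1978). Lower bounds for arbitrary two-stage strategies are due to Mézard and Toninelli (2011) for $p\to0$ and to Aldridge (2020) for constant $p$. None of the designs examined by Aldridge helps for $p\ge0.307$, but he states the optimality of individual testing only in Ungar's range.

In the combinatorial setting the number $k<n$ of essential objects is known, and the worst case is counted. Individual testing needs $n-1$ queries. Hu, Hwang, and Wang (1981) conjectured that, with any number of stages, this is optimal iff $k/n\ge1/3$. Du and Hwang (1982) proved optimality for $k/n\ge8/21$, and Riccio and Colbourn (2000) proved it asymptotically for $k/n>1-\log_32\approx0.369$. Fischer, Klasner, and Wegener (1999) arrived at the same conjecture and proved it for queries of size at most 2. They identified larger queries as the obstacle.

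With one stage, individual testing is optimal already when $k$ is a sufficiently large multiple of $\sqrt n$, see D'yachkov and Rykov (1982) and Huang and Hwang (2001). With two stages, $O(k\log(n/k))$ queries suffice by De Bonis, Gąsieniec, and Vaccaro (2005). Damaschke, Sheikh Muhammad, and Wiener (2014) computed exact values for small instances of a closely related model. Thus two stages are the first case with a positive cut-off point. We know of no published upper bound on it better than the value $0.369$ inherited from adaptive strategies.

We determine both cut-off points for two stages, without any restriction on the queries of either stage. Section 2 contains the learning strategies. Section 3 reduces the combinatorial lower bounds to a problem about the first stage. In Section 4 we prove that the statistical cut-off point is $1-3^{-1/3}$. The main result is in Section 5: the combinatorial cut-off point is $1/4$, and Dorfman's procedure is optimal up to an additive constant just below it. In Section 6 we treat all densities for first stages that work on small batches. The conjecture for an unlimited number of stages remains open.

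## 2. TWO SIMPLE LEARNING STRATEGIES

Let $M_r(k,n)$ be the optimal worst case number of queries with at most $r$ stages. Dorfman's procedure with groups of size $s$ needs at most $\lceil n/s\rceil+sk$ queries. Let

$$G(k,n):=\min\Big\{n,\ \min_{s\ge2}\,(n/s+sk)\Big\}.$$

The following strategy uses three stages.

**Algorithm 1:** Let $t:=\lfloor n/5\rfloor$. Form $2t$ disjoint pairs and keep $t$ further objects in reserve.

a) Ask the pairs, and ask the $n-5t$ surplus objects individually. Let $L$ be the number of positive pairs.

b) If $L<t$, ask all unclassified objects individually and stop.

c) Otherwise give each of $t$ positive pairs $\{x,y\}$ its own reserve object $z$, and ask $\{x,z\}$ and $\{y,z\}$. Ask the objects of the other positive pairs individually.

d) Whenever $\{x,z\}$ and $\{y,z\}$ are both positive, ask $x$, $y$, and $z$ individually.

**Theorem 1:** i) $M_2(k,n)\le G(k,n)+1$, and $M_2(k,n)<n-1$ if $k\le n/4-1$.

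ii) $M_3(k,n)<n-1$ if $k\le4n/15-2$.

**Proof:** i) Use Dorfman's procedure or individual testing. For the second claim take $s=2$.

ii) If Algorithm 1 stops in b), it has asked at most $2t+2(t-1)+t+(n-5t)=n-2$ queries. Now let $L\ge t$. A negative answer to $\{x,z\}$ or $\{y,z\}$ classifies all three objects. Every triple treated in d) contains at least two essential objects, so there are at most $k-L$ such triples. The number of queries is at most

$$2t+(n-5t)+2L+3(k-L)\le n-4t+3k<n-1.\qquad\square$$

## 3. AN ADVERSARY STRATEGY FOR THE SECOND STAGE

Fix the queries of the first stage. The adversary looks for a small set $D$ of essential objects that leaves a large set $Y$ of objects in doubt.

A *$d$-scenario*, $d\ge1$, consists of two sets $D$ and $Y$ of objects with the following properties, where $U:=D\cup Y$.

- Each query $Q$ that meets $U$ has a designated *witness* in $Q\cap D$.
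- Each $y\in Y$ has a set of at most $d$ *substitutes* in $U\setminus\{y\}$ that meets all queries whose witness is $y$.

A scenario may contain designated disjoint pairs $\{u,v\}\subseteq Y$ of *twins*. For such a pair we require that $u\notin D$, that $v$ is the witness of exactly one query, and that this query contains $u$. Exchanging the roles of $u$ and $v$ gives a scenario with the same $U$, $Y$, and $|D|$. Let $N$ be the number of objects of $Y$ that are not twins.

**Lemma 1:** If the first stage has $m$ queries and admits a $d$-scenario with
$$|D|+5\sqrt N+2d+5\le k<n,$$
the strategy needs at least $m+|Y|-1$ queries in the worst case.

**Proof:** If $|U|\le k$, we add objects from outside $U$ to $D$ until $|U|=k+1$. They serve as witnesses for the queries that did not meet $U$ before. The adversary declares exactly the queries meeting $U$ to be positive.

Assume that the second stage has at most $|Y|-2$ queries. Let $Z$ be the set of all $y\in Y$ such that none of these queries meets $U$ exactly in $\{y\}$. Let $\mathcal R$ be the family of second-stage queries meeting $Z$. Then $|\mathcal R|\le|Z|-2$, and each query of $\mathcal R$ contains at least two objects of $U$. We choose different objects $i,j\in Z$ and a set $E$ with $D\setminus\{i,j\}\subseteq E\subseteq U\setminus\{i,j\}$ that meets every query of $\mathcal R$ containing exactly one of $i$ and $j$.

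**Case 1:** $|Z|\le2N$. We use the greedy idea behind Bassalygo's bound for one stage, see D'yachkov and Rykov (1982). Start with $F=\emptyset$. As long as some object of $Z$ lies in at least $\sqrt{|Z|}$ queries of $\mathcal R$ that miss $F$, add it to $F$. In the end $|F|\le\min\{\sqrt{|Z|},|Z|-2\}$. Choose $i,j\in Z\setminus F$. To $(D\cup F)\setminus\{i,j\}$ we add a second object of $U$ from each query of $\mathcal R$ that misses $F$ and contains exactly one of $i,j$. The resulting set $E$ has at most $|D|+3\sqrt{2N}\le|D|+5\sqrt N$ objects.

**Case 2:** $|Z|>2N$. Then more than half of the objects of $Z$, and at least two, are twins. Exchange each pair of twins independently with probability $1/2$. Call $Q\in\mathcal R$ *bad* for a twin $y\in Q$ if $Q\cap D\subseteq\{y\}$. A query containing a complete pair is bad for at most one twin. A query with $h$ twins from $h$ different pairs is bad for at most $h2^{1-h}\le1$ twins on average. Hence, for some outcome, the twins in $Z$ have fewer than two bad queries on average. Choose $i$ and $j$ as the two with the fewest bad queries. Adding a second object of $U$ from each bad query that contains exactly one of them gives $|E|\le|D|+4$.

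In both cases we add to $E$ all substitutes of $i$ and $j$ other than $i$ and $j$. Now $|E|\le k-1$. This follows from the assumption of the lemma or, if $D$ was enlarged, from $|U|=k+1$. We fill up $E$ inside $U\setminus\{i,j\}$ to size $k-1$.

Each positive first-stage query meets $E$ or contains both $i$ and $j$. Therefore $E\cup\{i\}$ and $E\cup\{j\}$ are both consistent with the first stage. No query of the second stage separates them, a contradiction. $\square$

## 4. THE CUT-OFF POINT FOR STATISTICAL GROUP TESTING

Let $X$ be the random set of essential objects, let $0<p<1$, and let $q:=1-p$. After the first stage an object is *cleared* if it lies in a negative query. It is *exposed* if it is the only uncleared object of some query. It is *settled* if it is cleared or exposed.

Overlapping queries help the learner by exposing essential objects. The next lemma charges this gain to objects that are cleared more than once. Let $\nu_j$ be the number of negative queries containing $j$.

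**Lemma 2:** If all queries have size at least 2, the expected number of settled objects is at most $\sum_j\mathbb E f(\nu_j)$, where $f(0)=0$, $f(1)=1$, and $f(\nu)=1+\nu p/q$ for $\nu\ge2$. For $p\le1/3$ it is at most $\sum_Q|Q|\,q^{|Q|}$.

**Proof:** Arrange each query $Q$ in a cycle. Let $i\in Q$, and let $j$ be its successor. If $Q$ exposes $i$, then $Q\cap X=\{i\}$ and $j$ lies in a negative query. After the removal of $i$ from $X$, the query $Q$ is negative and $\nu_j\ge2$. This removal is injective and multiplies probabilities by $q/p$. Hence,

$$\Pr(Q\text{ exposes }i)\le\frac pq\,\Pr(Q\text{ is negative and }\nu_j\ge2).$$

We sum over all $Q$ and $i\in Q$, and add the expected number $\sum_j\Pr(\nu_j\ge1)$ of cleared objects. This proves the first claim. The second one follows, since $f(\nu)\le\nu$ for $p\le1/3$. $\square$

We also use the inequality of Harris (1960): for increasing events in a product probability space, the probability of their intersection is at least the product of their probabilities. Its application to cleared objects follows Mézard and Toninelli (2011) and Aldridge (2020).

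**Theorem 2:** For $p\ge0.28$, every two-stage strategy asks on average at least $n\cdot\min\{1,\frac43-q^3\}$ queries. If $3$ divides $n$, individual testing or Dorfman's procedure with triples attains this bound. For $n\ge3$, individual testing is optimal among two-stage strategies iff $p\ge1-3^{-1/3}$.

**Proof:** A triple costs $4-3q^3$ queries on average, which is less than 3 iff $p<1-3^{-1/3}$. So only the lower bound needs a proof.

If the first stage contains a query $\{i\}$, we condition on the status of $i$ and use induction on $n$. We may therefore assume that all $m$ queries of the first stage have size at least 2.

Let $U$ be the set of uncleared objects. If $y$ is not settled, both $U$ and $U\setminus\{y\}$ are consistent with the answers. The second stage must then contain a query meeting $U$ exactly in $\{y\}$. Thus the number of queries is at least $m+n$ minus the number of settled objects.

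If $p>1/3$, then $f(\nu)\le(\frac12+\frac pq)\nu$. A query of size $w\ge2$ therefore contributes at most $wq^{w-1}(1-q/2)\le w(2/3)^w<1$ to the bound of Lemma 2, and we are done.

Now let $2/3\le q\le0.72$. Then $f(\nu)\le(1-2p/q)\mathbf 1_{\nu\ge1}+2\nu p/q$. Let $w_1\le w_2\le\dots$ be the sizes of the queries containing $j$, if there are any, and let $r_i:=q^{w_i-1}$. By Harris' inequality,

$$\Pr(\nu_j\ge1)\le q\Big(1-\prod_i(1-r_i)\Big)\le q\Big(r_1+\sum_{i\ge2}r_i(1-r_i)\Big).$$

Consequently,

$$\mathbb Ef(\nu_j)-\sum_i\frac1{w_i}\le\Big(q^{w_1}-\frac1{w_1}\Big)+\sum_{i\ge2}\Big(\varphi(w_i)-\frac1{w_i}\Big),\tag{1}$$

where $\varphi(w):=q^w-(3q-2)q^{2w-2}$.

We have $\varphi(w)<1/w$ for all $w\ge2$. Indeed, $\varphi(2)=3q^2(1-q)\le4/9$. The values $\varphi(3)$ and $\varphi(4)$ increase with $q$ on our interval, and at $q=0.72$ they are below $0.331$ and $0.247$. For $w\ge5$ we have $q^w\le0.72^w<1/w$.

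Moreover, $q^2-q^3<1/6$ and $q^3-q^4>1/12$ on our interval. Hence the right side of (1) is at most $\max\{0,q^3-1/3\}$. We sum (1) over $j$. The terms $1/w_i$ on the left add up to $m$, and the bound follows. $\square$

## 5. THE CUT-OFF POINT FOR COMBINATORIAL GROUP TESTING

**Theorem 3:** There are constants $C$ and $\varepsilon>0$ with the following properties.

i) $M_2(k,n)=n-1$ if $n/4+C\le k<n$. Hence, the cut-off point for two stages is $1/4$.

ii) $\big|M_2(k,n)-\min\{n,\ n/2+2k\}\big|\le C$ if $(1/4-\varepsilon)n\le k<n$.

By Theorem 2, independent random choices of density $1/4$ are too weak for the adversary. We construct most of the scenario deterministically and use randomness only when all remaining queries are large.

**Lemma 3:** There are constants $\varepsilon_0,\delta>0$ and $C_0$ such that, for each $\alpha\in[1/4-\varepsilon_0,1/4]$, every family of $m$ queries on $n$ objects admits a 3-scenario with

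$$m+|Y|\ge(1/2+2\alpha)n\qquad\text{and}\qquad|D|+\delta N\le\alpha n+C_0.$$

**Proof of Theorem 3:** Let $C_1:=C_0+25/(4\delta)+11$. Since $5\sqrt N\le\delta N+25/(4\delta)$, Lemmas 1 and 3 give
$$M_2(k,n)\ge(1/2+2\alpha)n-1\qquad\text{if }\alpha n+C_1\le k<n.$$
For i) take $\alpha=1/4$. For ii) take $\varepsilon=\varepsilon_0/2$ and $\alpha=\min\{1/4,(k-C_1)/n\}$. This choice is permitted for $n\ge2C_1/\varepsilon_0$, and smaller $n$ are absorbed in $C$. The upper bounds follow from Theorem 1 and individual testing. $\square$

It remains to prove Lemma 3. The adversary distinguishes *open* and *closed* objects and queries. At the beginning everything is open and $D=Y=\emptyset$. From now on, the *size* of an open query is the number of its open objects, and the *degree* of an open object is the number of open queries containing it. There are five operations.

- **Discard** an open object: close it.
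- **Drop** an open query: close it and discard its open objects.
- **Pick** an open object $v$: put it into $D$, and close it and all its open queries. It becomes the witness of these queries.
- **Release** an open object of degree 0: close it and put it into $Y$. This is always done at once, also at the beginning.
- **Hide** a picked object $v$: put it into $Y$. This is allowed if $v$ is the witness of at most three queries and each of them contains a second object of $D\cup Y$.

Open queries and dropped queries never meet $D\cup Y$. Hence $(D,Y)$ is a 3-scenario at all times. Picks and releases do not change the size of a query that stays open.

Let $c$ be the number of closed objects, and let $\sigma$ be $|Y|$ plus the number of closed queries. For an integer $w\ge2$, the *value* of a sequence of operations is

$$V:=w\,\Delta\sigma-\Delta c-4(w-1)\,\Delta|D|.$$

| operation | $\Delta\sigma$ | $\Delta c$ | $\Delta\lvert D\rvert$ | value |
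|---|---|---|---|---|
| drop a query of size $w$ | 1 | $w$ | 0 | $0$ |
| pick an object of degree $d$ | $d$ | 1 | 1 | $3-(4-d)w$ |
| release | 1 | 1 | 0 | $w-1$ |
| hide | 1 | 0 | 0 | $w$ |

Table 1: The effect of the operations.

A *block* is a sequence of between 1 and 40 picks, together with the resulting releases and the hiding of some of these picks.

**Lemma 4:** Let $w\in\{2,3,4\}$ be the smallest size of an open query, and let all degrees be at most 3. If $w=2$, assume that some degree is at least 2. Then there is a block of value at least 1.

**Proof:** All objects chosen below are open at the time of the choice. An object of degree 1 is called *private*. An open query is *thick* if it contains an object of degree 3, and *thin* otherwise.

**Claim A.** A private object $u$ can be released by at most 9 picks of total value at least $w-2$.

We show by induction on $h$ that $3h+3$ picks suffice for the value $\min\{w-2,\ 2h+2-w\}$. The claim is the case $h=2$.

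Let $Q$ be the open query of $u$. We repeat the following step as long as $Q$ is thin, has fewer than three private objects, and contains an object of degree 2 whose other query is thick: pick an object of degree 3 in that other query. This object is not in $Q$, so $Q$ stays open and gains a private object. There are $t\le2$ such picks, each of value $3-w\ge-1$. Afterwards $Q$ has at least $t+1$ private objects, and one of four cases applies.

> **Case A1:** $Q$ is thick. Then $t=0$. Picking an object of degree 3 in $Q$ releases $u$. The value is at least $(3-w)+(w-1)=2$.
>
> **Case A2:** All open objects of $Q$ are private. Pick one different from $u$ and hide it. The total value is at least $t(3-w)+(3-3w)+(w-1)^2+w=t(3-w)+(w-2)^2\ge w-2$.
>
> **Case A3:** $Q$ has three private objects and an object $v$ of degree 2. Pick $v$. The total value is at least $-2+(3-2w)+3(w-1)=w-2$.
>
> **Case A4:** $Q$ contains an object $v$ of degree 2 whose other query $Q'$ is thin. Choose $u'\ne v$ in $Q'$ and pick $v$. Counting only the releases of the private objects of $Q$, the total value is at least $t(3-w)+(3-2w)+(t+1)(w-1)\ge2-w$. This suffices for $h=0$. Let $h>0$. Either $u'$ has just been released, which adds $w-1$, or it is now private and we release it by the induction hypothesis. Then we hide $v$. The total value is at least $2+\min\{w-2,\ 2h-w\}$, which suffices.

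**Claim B.** If some object $v$ has degree 2, at most 19 picks give a value of at least 1.

Let $Q$ and $Q'$ be the open queries of $v$. If one of them is thick, we pick an object of degree 3 in it. Then $v$ is released or private, and with Claim A we reach the value $(3-w)+(w-2)=1$.

If both are thin, choose $u\in Q$ and $u'\in Q'$ different from $v$, and pick $v$. Now each of $u,u'$ is released or private. The release of $u$, by Claim A if necessary, adds at least $w-2$. If $u'$ is still open afterwards, we release it by Claim A without loss. Then $v$ can be hidden. The value is at least $(3-2w)+(w-2)+w=1$.

We now prove the lemma. For $w=2$ we use Claim B or a single pick of degree 3. For $w\ge3$ the two claims give the value 1 whenever some degree is at most 2. So assume that $w\ge3$ and that all degrees are 3. Pick any object. If this releases an object, the value is at least 2. Otherwise some degree is now 1 or 2, and one of the claims raises the total value to at least $4-w$. This settles $w=3$. For $w=4$ we apply one of the claims once more if there is still an open object of degree at most 2. This makes at most 39 picks.

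If there is no such object, the $\mu$ queries closed by our picks contain no open object any more. Hence all picks can be hidden, and counting incidences gives $3\Delta c\ge4\mu$. Let $c_1$ picks have degree 1 and $c_2$ picks have a larger degree. The first pick had degree 3, so $\mu\ge c_1+2c_2+1$. Picks of degree 1 occur only in Case A2, so $\Delta c\ge4c_1$. Averaging the two bounds on $\Delta c$ gives $3\Delta c\ge2\mu+6c_1$, and

$$V=4\mu+3\Delta c-12(c_1+c_2)\ge6\mu-6c_1-12c_2\ge6.\qquad\square$$

**Proof of Lemma 3:** We choose $\varepsilon_0,\delta\le0.001$ below. Let $g:=1/2+2\alpha\le1$. The adversary evaluates the situation by

$$a:=\sigma-gc\qquad\text{and}\qquad b:=\alpha c-|D|-\delta N.$$

It suffices to close all objects and queries such that finally $a\ge0$ and $b\ge-C_0$. Picking, releasing, and hiding never decrease $a$, and releasing never decreases $b$. Like the adversary of Fischer, Klasner, and Wegener (1999), ours balances positive against negative answers by means of counters.

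As long as there is an open query, let $w$ be the smallest size of an open query. The adversary applies the first possible case.

**Case 1:** $w\le1$. Drop a query of size $w$. Neither $a$ nor $b$ decreases.

**Case 2:** Some object has degree at least 5. Pick it and discard four open objects. Then $\Delta a\ge5-5g\ge0$ and $\Delta b\ge5\alpha-1\ge0$. If fewer than four open objects are left, discard them all. This happens at most once, and then $\Delta a\ge0$ and $\Delta b\ge-1$.

**Case 3:** $w\le4$, or $w\le2000$ and some object has degree 4. Let $a_w$ and $b_w$ be the total changes of $a$ and $b$ in all earlier applications of Case 3 with this $w$. If $a_w\ge gw-1$, drop a query of size $w$. Otherwise perform the first possible one of the following blocks:

- a single pick of degree 4, whose value is at least 3,
- the block of Lemma 4,
- if $w=2$ and all open objects are private: in a query of size 2, pick one object, release the other one, and hide the first one. These two objects become twins. Here $V=0$ and $\Delta N=0$.

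A drop decreases $a_w$ by $gw-1$, so $a_w\ge0$ at all times. Substituting the definitions, we obtain for each step

$$\alpha w\,\Delta a+(gw-1)\,\Delta b=\alpha V-(w-2)(1-g)\,\Delta|D|-(gw-1)\,\delta\,\Delta N.\tag{2}$$

The right side is 0 for a drop and for the creation of twins. For every other block $V\ge1$, and hence $\Delta|D|\le40V$. By Table 1 such a block releases at most $V+120w$ objects, so $\Delta N\le200wV$. Since $w\le2000$ and $1-g\le2\varepsilon_0$, we can fix the absolute constants $\varepsilon_0$ and $\delta$ so small that (2) is never negative.

It follows that $\alpha w\,a_w+(gw-1)b_w\ge0$ at all times. A block starts only if $a_w<gw-1$, and then $b_w\ge-w$. A block decreases $b_w$ by at most 40, and a drop increases it. Therefore $b_w\ge-w-40$ at all times.

**Case 4:** None of the above. This case closes everything. Let $n'$ be the number of open objects. As long as some open query has size above 2000, pick one of its objects. All degrees are at most 4, so this takes at most $0.002\,n'$ picks.

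Let $n''$ objects and $m''$ queries remain open. Since Case 3 did not apply, their degrees lie between 1 and 3 and their sizes between 5 and 2000. In particular, $m''\ge n''/2000$. If $n''$ is below a constant $n_0$, we pick objects until nothing is open.

Otherwise give the open objects independent uniform labels from $[0,1]$. Let $X$ be the set of those with label at most $p:=0.28$, and let $q:=0.72$. We apply the notions of Section 4 to $X$ and the open parts of the open queries. Each query meeting $X$ gets its object with the smallest label as its witness. Let $D'$ be the set of these witnesses, and let $Y'$ be the set of objects that are not settled.

Every exposed object lies in $D'$, so $D'\cup Y'$ is the set of uncleared objects. An object of $Y'$ lies in at most three open queries, and each of them contains a second uncleared object. Hence we may add $D'$ to $D$ and $Y'$ to $Y$, and we still have a 3-scenario.

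By Lemma 2,
$$\mathbb E(n''-|Y'|)\le5q^5m''<0.97\,m''.$$
Consider an object with label $x\le p$. By Harris' inequality, with probability at least $(1-(1-x)^4)^3$ each of its queries contains a smaller label. Therefore

$$\frac{\mathbb E|D'|}{n''}\le\int_0^p\Big(1-\big(1-(1-x)^4\big)^3\Big)dx=\frac{3(1-q^5)}5-\frac{1-q^9}3+\frac{1-q^{13}}{13}<0.244.$$

Both $|Y'|$ and $|D'|$ are sums of $n''$ indicator variables. Since sizes and degrees are bounded, each indicator is independent of all but a bounded number of the others. Both variances are thus $O(n'')$. If $n_0$ is large enough, Chebyshev's inequality yields an outcome with $m''+|Y'|\ge n''$ and $|D'|\le0.245\,n''$. The adversary uses this outcome and closes everything. Altogether Case 4 gives

$$\Delta a\ge0\qquad\text{and}\qquad\Delta b\ge(\alpha-0.247-\delta)n'-n_0\ge-n_0.$$

Every step closes a query, so the process ends. At the end $a\ge0$ and $b\ge-1-n_0-\sum_{w\le2000}(w+40)=:-C_0$. $\square$

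## 6. AN ADVERSARY STRATEGY FOR BATCHES OF SIZE BOUNDED BY $B$

A first stage *works on batches of size $B$* if the objects can be partitioned into sets of at most $B$ objects such that each query lies inside one of them. This covers every fixed design that is repeated over a large population, for example the rows and columns of square arrays. The second stage remains unrestricted.

We use the following theorem of Lindström (1972): among more than $(s-1)\mu$ nonempty subsets of a set of size $\mu$, repetitions allowed, there are $s$ disjoint nonempty subfamilies with the same union.

**Theorem 4:** Let $k<n$ and $k':=k-5\sqrt n-3B-5>0$. A two-stage strategy whose first stage works on batches of size $B$ needs at least $G(k',n)-1$ queries in the worst case. Hence, if $k/n$ tends to a positive limit and $B=o(n)$, no such strategy improves on the better of Dorfman's procedure and individual testing by more than $o(n)$ queries.

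**Proof:** We may assume that all $m$ queries of the first stage are nonempty. Objects lying in no query are released. The adversary works in phases $s=n,n-1,\dots,2$. Phase $s$ lasts as long as the number of open objects exceeds $s-1$ times the number of open queries.

In this situation the same inequality holds inside some batch. We identify each open object of this batch with the set of its open queries. By Lindström's theorem there are $s$ disjoint nonempty sets of open objects that all meet exactly the same family $P$ of open queries. Inside the smallest of them choose a minimal set $I$ meeting all queries of $P$. Then $|I|\le|P|$.

We add $I$ to $D$ and close the queries of $P$, with witnesses from $I$. All open objects that now have degree 0, including those of $I$, are closed and added to $Y$. There are at least $s|I|$ of them. A second one of the $s$ sets provides at most $B$ substitutes for the objects of $I$. So we maintain a $B$-scenario.

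The adversary stops as soon as $|D|\ge k'$. Thus $|D|\le k'+B$ in the end, and Lemma 1 applies. It remains to show that $m+|Y|\ge G(k',n)$.

If all phases are completed, there are at least as many open queries as open objects, and $m+|Y|\ge n$. Otherwise the adversary stops in some phase $s$. At the beginning of this phase let $n_1$ objects be open and let $|D|=k_1$. At that time at least $n_1/s$ queries are open, at least $k_1$ queries are closed, and $n-n_1\ge sk_1$. Therefore

$$m+|Y|\ge\frac{n_1}s+k_1+(n-n_1)+s(k'-k_1)=\frac ns+sk'+(s-1)\Big(\frac{n-n_1}s-k_1\Big)\ge G(k',n).$$

The last claim of the theorem follows from $G(k',n)\ge(k'/k)\,G(k,n)$. $\square$

## 7. DISCUSSION

For two stages, both cut-off points are decided by the procedure of 1943: by pairs in the worst case and by triples on average. Overlapping queries, the deduction of essential objects, and grouping in the second stage do not move them. Fischer, Klasner, and Wegener (1999) expected queries of size at most 2 to decide the combinatorial cut-off point. Theorem 3 confirms this for two stages.

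A third stage changes both answers. On average it allows the learner to ask a pair and then its objects one after the other, which reaches Ungar's value. In the worst case Algorithm 1 beats individual testing up to the density $4/15>1/4$. We do not know the combinatorial cut-off point for three stages, and our results do not decide whether it is $1/3$ for an unlimited number of stages. Our adversary has to see all queries before the last stage at once.

The constant $\varepsilon$ in Theorem 3 is very small, and we have not tried to optimize it. Dorfman's procedure cannot be minimax at all densities, since $O(k\log(n/k))$ is below $G(k,n)$ when $k/n$ is small. By Theorem 4, a strategy that saves a linear number of queries must link a constant fraction of all objects through overlapping first-stage queries. It would be interesting to know the largest density at which such a strategy exists.

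## REFERENCES

[1] Aldridge, M. (2020). Conservative two-stage group testing in the linear regime. arXiv:2005.06617.

[2] Damaschke, P., Sheikh Muhammad, A., and Wiener, G. (2014). Strict group testing and the set basis problem. J. Combin. Theory Ser. A 126, 70–91.

[3] De Bonis, A., Gąsieniec, L., and Vaccaro, U. (2005). Optimal two-stage algorithms for group testing problems. SIAM J. Comput. 34, 1253–1270.

[4] Dorfman, R. (1943). The detection of defective members of large populations. Ann. Math. Stat. 14, 436–440.

[5] Du, D.Z. and Hwang, F.K. (1982). Minimizing a combinatorial function. SIAM J. Alg. Disc. Meth. 3, 523–528.

[6] D'yachkov, A.G. and Rykov, V.V. (1982). Bounds on the length of disjunctive codes. Problemy Peredachi Informatsii 18(3), 7–13.

[7] Fischer, P., Klasner, N., and Wegener, I. (1999). On the cut-off point for combinatorial group testing. Discrete Appl. Math. 91, 83–92.

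[8] Harris, T.E. (1960). A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 13–20.

[9] Hu, M.C., Hwang, F.K., and Wang, J.K. (1981). A boundary problem for group testing. SIAM J. Alg. Disc. Meth. 2, 81–87.

[10] Huang, S.H. and Hwang, F.K. (2001). When is individual testing optimal for nonadaptive group testing? SIAM J. Discrete Math. 14, 540–548.

[11] Lindström, B. (1972). A theorem on families of sets. J. Combin. Theory Ser. A 13, 274–277.

[12] Mézard, M. and Toninelli, C. (2011). Group testing with random pools: optimal two-stage algorithms. IEEE Trans. Inform. Theory 57, 1736–1745.

[13] Riccio, L. and Colbourn, C.J. (2000). Sharper bounds in adaptive group testing. Taiwanese J. Math. 4, 669–673.

[14] Samuels, S.M. (1978). The exact solution to the two-stage group-testing problem. Technometrics 20, 497–500.

[15] Ungar, P. (1960). The cut-off point for group testing. Commun. Pure Appl. Math. 13, 49–54.
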